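\documentclass[12pt]{article}
\usepackage{fullpage,parskip}
\usepackage{amsthm,amsmath,amssymb,natbib,enumerate}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemm}{Lemma}[section]

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\gm}{\gamma_{\min}}
\newcommand{\Cf}{C_{\mathrm{fix}}}
\newcommand{\Cr}{C_{\mathrm{rand}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of the Adaptive Quantile in Multi-Split P-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-split method of \citet{mmb} searches over the quantiles, above a level $\gm$, of the p-values from $B$ sample splits. It pays for the search with a factor $1-\log\gm$. We determine, to first order as $\gm\to0$, the smallest factor that controls the family-wise error rate in the Gaussian linear model for $n\to\infty$. The worst case is taken over all fixed $B$, all designs, and all screening rules that keep the active variables, leave $\sqrt n$ residual degrees of freedom, and select a growing number of variables of a stable order. If the guarantee must hold for every choice of splits, as in the original theorem, the answer is $\log(1/\gm)$. If the splits are drawn at random and the error rate is averaged over them, the answer is $\log\log(1/\gm)$. Under the same assumptions, the Simes and harmonic-mean combinations need a factor asymptotic to $\log B$ for fixed splits and to $\log\log B$ for random ones. The improvement concerns small $\gm$ and does not lower the constant used at the default $\gm=0.05$.
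\end{abstract}

\section{Introduction}

Sample splitting gives p-values in high-dimensional regression by screening variables on one half of the data and testing them on the other \citep{wr}. \citet{mmb} removed most of the dependence on the split by repeating it and reporting a quantile of the resulting p-values. Their recommended version picks the most favourable quantile above a level $\gm$ and multiplies by $1-\log\gm$. This factor, or its analogue $\sum_{r\le B}1/r$ for $B$ splits, reappears in later methods \citep{srb,dsp}. We ask how much of it is needed.

For abstract p-values the question is well understood. The correction for a fixed quantile is sharp under arbitrary dependence \citep{rueger}, and so are the logarithmic corrections for the Simes statistic \citep{hommel} and, asymptotically, for the harmonic mean \citep{vw}; see also \citet{vww}. Random splits give p-values that are i.i.d.\ conditionally on the data. \citet{mattner} found the optimal correction for one order statistic under this assumption, and its advantage vanishes as the rank grows. \citet{gwr} use exchangeability to obtain better rules that depend on the order of the splits, but it does not help symmetric rules. \citet{gs} calibrate an aggregate by subsampling, assuming i.i.d.\ data and a limiting null distribution. None of these results says which dependence structures least-squares tests on overlapping halves can actually produce. Since each test is chosen from the data, the statistics need not be jointly Gaussian.

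We show that the answer depends on how the splits are chosen. Under the assumptions of Section~\ref{sec:assume}, the best factor is asymptotic to $\log(1/\gm)$ for fixed splits and to $\log\log(1/\gm)$ for random splits. Both lower bounds come from one example, a one-way layout with a specially designed screening rule. The upper bound for random splits rests on a rigidity property. If a noise variable is rejected on a positive fraction of the splits, then two rejecting splits typically use almost the same contrast, or contrasts with almost disjoint supports.

Section~\ref{sec:method} recalls the method and describes the example. The main results are in Section~\ref{sec:results} and some explicit constants in Section~\ref{sec:numbers}. Section~\ref{sec:ext} treats other combination rules. Proofs are collected in the appendix.

\section{Sample Splitting and the Search over Quantiles}\label{sec:method}

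Let $Y=X\beta+\varepsilon$, with a fixed $n\times p$ design $X$, $n$ even, and $\varepsilon\sim\calN(0,\sigma^2I)$. Write $S=\{j:\beta_j\ne0\}$ and $N=S^c$. The model may change with $n$. We write $\bar\Phi$ for the upper tail of the standard normal distribution.

\subsection{The Multi-Split Method}

A split is given by its test half $O\subset\{1,\dots,n\}$, with $|O|=n/2$. A \emph{screening rule} returns a set $\tilde S$ of variables. It may be any measurable function of $X$, $O$, $Y_{O^c}$ and auxiliary randomness drawn afresh for each split. For $j\in\tilde S$, take the two-sided $t$-test p-value from the least-squares fit of $Y_O$ on $X_{O,\tilde S}$, multiply it by $|\tilde S|$ and cap it at $1$. Variables that are not selected or cannot be tested get the value $1$.

With $B$ splits this gives $P_j^{(1)},\dots,P_j^{(B)}$, with order statistics $P_j^{[1]}\le\dots\le P_j^{[B]}$. The outcome of the search over quantiles, before any correction, is
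\begin{equation}\label{eq:R}
R_j=\min_{\gm B<r\le B}\ \frac Br\,P_j^{[r]}.
\end{equation}
Theorem 3.2 of \citet{mmb} states that if $\Prob[\tilde S\supseteq S]\to1$ and $|\tilde S|<n/2$, with identifiable fits, then for any given $B$ splits
\begin{equation}\label{eq:valid}
\limsup_{n\to\infty}\ \Prob\Big[\min_{j\in N}R_j\le\alpha\Big]\le C\alpha\qquad\text{for all }\alpha\in(0,1),
\end{equation}
with $C=1-\log\gm$. Inequality (\ref{eq:valid}) says that the adjusted p-values $\min\{1,CR_j\}$ control the family-wise error rate (FWER) asymptotically.

Conditional independence of the splits cannot by itself reduce $C$, as a variant of the construction of \citet{hommel} shows. Take $\gamma\in(\gm,1)$ and a small $\alpha$. Let $G$ have an atom of mass $\alpha$ at $\gamma$, density $\alpha/g$ on $(\gamma,1)$, and its remaining mass at $0$. Given $G$, let each p-value independently equal $\alpha G$ with probability $G$, and $1$ otherwise. These p-values are valid. As $B\to\infty$, the statistic (\ref{eq:R}) tends to $\alpha$ on $\{G>0\}$, which has probability $\alpha(1-\log\gamma)$. Any improvement must therefore use the form of the tests.

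\subsection{An Unfavourable Screening Rule}\label{sec:example}

Fix integers $d\ge2$ and $0=l_0<l_1<\dots<l_M$ such that
\begin{equation}\label{eq:levels}
1\le\sum_{q=1}^M(l_q-1)\le d-1,\qquad\text{and put}\qquad
\Gamma=\sum_{q=1}^M\Big(1-\frac{l_{q-1}}{l_q}\Big).
\end{equation}
Take $\beta=0$, $\sigma=1$ and $p=\lfloor n2^{-d-1}\rfloor$. The columns of $X$ are the indicators of disjoint groups of $d$ observations, called replicates. The remaining rows are zero. (To get $p\gg n$, append columns that the rule ignores.) For a small $v>0$, say that observation $i$ has \emph{level} $q$ if
\[
l_{q-1}v<2\bar\Phi(|Y_i|)\le l_qv.
\]
Most observations have no level. The rule keeps variable $j$ if and only if
\begin{enumerate}
\item exactly $d-1$ of its replicates are in the screening half, and
\item for each $q=1,\dots,M$, exactly $l_q-1$ of these have level $q$.
\end{enumerate}

Suppose that $j$ is kept and its hidden replicate has level $q$. The group then has $l_q$ replicates of that level. Whichever of them is hidden, the rule sees the same counts, keeps $j$, and obtains a raw p-value of at most about $l_qv$. A p-value that is $l_q$ times larger is thus repeated on $l_q$ times as many splits, which is the trade that (\ref{eq:R}) accepts. The device is familiar from hat puzzles \citep{buhler}: players who see only the other hats cannot change their own chance of an error, but can arrange to err together.

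\section{Error Control and Optimality}\label{sec:results}

\subsection{Assumptions}\label{sec:assume}

We require the following for each split, as $n\to\infty$.
\begin{enumerate}[({A}1)]
\item \emph{Screening}: $\Prob[\tilde S\supseteq S]\to1$.
\item \emph{Sparsity}: with probability tending to $1$, $|\tilde S|\le n/2-\sqrt n$ and $X_{O,\tilde S}$ has full column rank.
\item \emph{Stable size}: $\log|\tilde S|=\log k+o_P(\sqrt{\log k})$ for some deterministic $k=k_n\to\infty$.
\end{enumerate}
(A1) is the assumption of \citet{mmb}, and (A2) slightly strengthens their sparsity condition. (A3) is additional. It holds for their rule that keeps $\lfloor n/6\rfloor$ variables, and it allows $|\tilde S|/k$ to fluctuate by any fixed power of $\log k$. There is no further condition on correlations or leverages, and the selected variables may change completely between splits.

Let $\Cf(\gm)$ be the smallest $C$ for which (\ref{eq:valid}) holds for every fixed $B$ and all sequences of models, rules and deterministic splits satisfying (A1)--(A3). Define $\Cr(\gm)$ in the same way for $B$ independent, uniformly distributed splits, with the probability taken over both data and splits. Both constants are at most $1-\log\gm$, by the theorem quoted above.

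\subsection{FWER in the Example}

\begin{prop}\label{prop:example}
Let $\alpha,\rho\in(0,1)$ and assume (\ref{eq:levels}). Consider either of the following cases.
\begin{enumerate}[(i)]
\item There are $B=d$ fixed splits, and each test half has at least $n2^{-d-1}$ observations that lie in no other test half. Put $\mu=1/d$.
\item There are $B\ge2^d/(1-\rho)^3$ independent uniform splits. Put $\mu=2^{-d}$.
\end{enumerate}
Suppose $\gm<\rho l_1\mu$. Then the groups and $v=v_n$ in Section~\ref{sec:example} can be chosen so that (A1)--(A3) hold and
\[
\liminf_{n\to\infty}\ \Prob\Big[\min_{j\in N}R_j\le\alpha\Big]\ge\rho\big(1-e^{-\rho^2\Gamma\alpha}\big).
\]
\end{prop}

Randomly drawn splits satisfy the condition in (i) with probability tending to $1$. What distinguishes case (i) is that the rows of the design are arranged after the splits are known.

\subsection{The Optimal Factor}

Levels that grow geometrically give $\Gamma\sim\log d$. With fixed splits we can take $d$ close to $1/\gm$, so the original factor is optimal to first order.

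\begin{theo}\label{theo:fix}
Over the class defined by (A1)--(A3), as $\gm\to0$,
\[
\log\frac1\gm-\log\log\frac1\gm-O(1)\ \le\ \Cf(\gm)\ \le\ 1+\log\frac1\gm .
\]
\end{theo}

A random split hides one given replicate and reveals the others with probability about $2^{-d}$. The example then allows only $d\approx\log_2(1/\gm)$. Our main result is that no other design or rule in the class does substantially more harm.

\begin{theo}\label{theo:rand}
Over the class defined by (A1)--(A3), as $\gm\to0$,
\[
\Big|\,\Cr(\gm)-\log\log\frac1\gm\,\Big|\ \le\ \log\log\log\frac1\gm+O(1).
\]
Moreover, for every $\gm\in(0,1)$ and every integer $d\ge3$ with $(d+1)2^{-d}\le\gm^2/8$,
\begin{equation}\label{eq:explicit}
\Cr(\gm)\le h(d)+2,\qquad\text{where}\quad h(d)=\frac{\log(d\log d)}{1-1/\log d}.
\end{equation}
\end{theo}

The two logarithms have separate sources. Call the observation with the largest absolute weight in a least-squares contrast its \emph{pivot}. By the rigidity property (Lemma~\ref{lem:rigid}), a noise variable that is rejected on a fraction $g$ of all splits is rejected through only $d=O(\log(1/g))$ different pivots, outside an event of vanishing probability. The small p-values that share a pivot are nearly proportional to a single uniform variable, and searching among them costs nothing. Combining the $d$ groups then costs about $\log d$.

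\section{Numerical Values}\label{sec:numbers}

At the default $\gm=0.05$ the original factor is $3.996$. Letting $\alpha\to0$ and $\rho\to1$ in Proposition~\ref{prop:example} gives the following lower bounds on any valid factor.

\begin{center}
\begin{tabular}{l|c|c|c}
Splits & $d$ & $(l_1,\dots,l_M)$ & $\Gamma$\\ \hline
fixed, $B=50$ & 50 & $(3,4,6,11,30)$ & $2.67$\\
random, $B$ large & 4 & $(1,2,3)$ & $11/6$
\end{tabular}
\end{center}

If FWER control is wanted only at level $0.05$, the same proposition shows that the factor must still exceed $0.97\,\Gamma$. The correction therefore cannot be dropped in either setting. In the other direction, (\ref{eq:explicit}) gives about $8$ at $\gm=0.05$, which is no improvement. At $\gm=10^{-4}$ it gives about $8.7$, against $10.2$ for the original factor.

\section{Extensions}\label{sec:ext}

For $\gm<1/B$, (\ref{eq:R}) is the statistic of \citet{simes} applied across splits. Another common choice is the harmonic mean $H_j=B/\sum_b(1/P_j^{(b)})$ of \citet{wilson}. Under arbitrary dependence, both need a factor asymptotic to $\log B$ \citep{hommel,vw}.

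\begin{coro}\label{coro:simes}
For a given $B$, consider the smallest $C$ for which (\ref{eq:valid}) holds throughout the class (A1)--(A3), with $R_j$ replaced by the Simes statistic or by $H_j$. For either statistic, as $B\to\infty$, this constant is $(1+o(1))\log B$ for fixed splits and $(1+o(1))\log\log B$ for independent uniform splits.
\end{coro}

\section{Discussion}

The guarantee of \citet{mmb} holds for each realization of the splits. In that form its factor cannot be improved to first order, even for ordinary $t$-tests. Averaging over the splits reduces the factor to its logarithm under (A1)--(A3), and no further first-order reduction is possible.

Our example has an artificial screening rule and tests that rest on single observations. It limits what can be proved from assumptions on screening and sparsity, and says nothing about the Lasso on typical designs. The upper bound takes $n\to\infty$ with $B$ and $\gm$ fixed, and we have not quantified the convergence. The exact constants at $\gm=0.05$ remain open, as does the order of the factor for random splits without (A3).

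\appendix
\section{Proofs}

\subsection{Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
In case (i), form each group by taking from every test half one observation that lies in no other. In case (ii), fix the groups arbitrarily. Say that a split \emph{isolates} a replicate if it is the only member of its group in the test half. In case (i) each replicate is isolated by a fraction $\mu$ of the splits. In case (ii) each split isolates it with probability $\mu+o(1)$.

Put $L=\sum_q(l_q-1)$. Let $f(v)$ be the probability that $d-1$ observations have the counts required by the rule. Then $f(v)\sim cv^L$ as $v\to0$, with $c>0$. Choose $v\asymp n^{-1/(L+1)}$ so that $p\,d\,f(v)\,v\to\rho^2\alpha$. The number of groups with an isolated replicate is $pd\mu(1+o_P(1))$. Given the split, each of them is kept independently with probability $f(v)$. Hence
\[
|\tilde S|=(1+o_P(1))\,k,\qquad k=\rho^2\alpha\mu/v\asymp n^{1/(L+1)} .
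\]
The columns of $X_{O,\tilde S}$ are distinct standard basis vectors, and $S=\emptyset$. So (A1)--(A3) hold.

Say that a group has \emph{type} $q$ if it has $l_q$ replicates of level $q$ and $l_{q'}-1$ replicates of each other level $q'$. Counting in two ways the replicates of level $q$ whose removal leaves the required counts gives
\[
l_q\,\Prob[\text{type }q]=d\,f(v)\,(l_q-l_{q-1})\,v .
\]
The types are disjoint and the groups are independent. Some group therefore has a type with probability tending to $1-e^{-\rho^2\Gamma\alpha}$. Let $j$ be the first such group and $q$ its type. Both are functions of $Y$.

Any split that isolates one of the $l_q$ replicates $i$ of level $q$ keeps $j$. Its $t$-statistic is $Y_i/\hat\sigma$, where $\hat\sigma=1+O_P(n^{-1/2})$. With order $n$ degrees of freedom, Student and normal tails are asymptotically equal at arguments of size $O(\sqrt{\log n})$. The adjusted p-value is thus at most $(1+o_P(1))kl_qv=(1+o_P(1))\rho^2\alpha l_q\mu$.

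In case (i) these splits make up a fraction $l_q\mu$ of the total. In case (ii), Chebyshev's inequality shows that, given $Y$, their fraction is at least $\rho l_q\mu$ with probability at least
\[
1-\frac1{(1-\rho)^2B\mu}-o(1)\ge\rho-o(1).
\]
Since $\rho l_q\mu>\gm$, such a fraction gives $R_j\le(1+o_P(1))\rho\alpha$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:fix} and of the lower bound in Theorem~\ref{theo:rand}]
For large $d$ put $\eta=1/\log d$, $l_1=1$ and $l_{q+1}=\lceil(1+\eta)l_q\rceil$. Let $M$ be the last index with $l_M\le\eta d/2$. Then $\sum_ql_q\le l_M(1+\eta)/\eta\le d$, so (\ref{eq:levels}) holds. Also $l_M>\eta d/4$ and $l_q\le(1+\eta)(l_{q-1}+1)$. Therefore
\begin{equation}\label{eq:gain}
\Gamma\ge\frac1{1+\eta}\sum_{q=1}^M\frac{l_q-l_{q-1}}{l_{q-1}+1}\ge\frac1{1+\eta}\sum_{i=1}^{l_M}\frac1i\ge\log d-\log\log d-O(1).
\end{equation}
Letting $\alpha\to0$ in Proposition~\ref{prop:example} shows that any valid factor is at least $\rho^3\Gamma$. If $\gm<\mu$, we may let $\rho\to1$. Take $d=\lceil1/\gm\rceil-1$ for fixed splits and $d=\lceil\log_2(1/\gm)\rceil-1$ for random splits. The upper bound in Theorem~\ref{theo:fix} is that of \citet{mmb}.
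\end{proof}

\subsection{Notation and Two Preliminary Lemmas}

Put $y=\varepsilon/\sigma$ and $t=\sqrt{2\log k}$, so that $t\to\infty$ and $t^2=O(\log n)$. For a set $D$, let $u_D$ be the vector $u$ with its entries outside $D$ set to zero, and let $\ip uv_D=\ip{u_D}v$. From now on the terms $o(\cdot)$ and $O(\cdot)$ are deterministic and uniform in $j$.

We regard the auxiliary randomness of the rule as part of the split. Call a split \emph{regular} if the events in (A1) and (A2) occur and $|\log(|\tilde S|/k)|\le\delta_nt$. Here $\delta_n\to0$ so slowly that a split is regular with probability tending to $1$. For a regular split and $j\in N\cap\tilde S$, the $t$-statistic is $\ip{a_j}y\sigma/\hat\sigma$, where the contrast $a_j$ is a unit vector supported on $O$. In all other cases put $a_j=0$. Define $\tau$ by $\bar\Phi(\tau)=1/|\tilde S|$ for regular splits, and put $\tau=t$ otherwise. Neither $a_j$ nor $\tau$ depends on $y_O$. By Mills' ratio, for regular splits and large $n$,
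\begin{equation}\label{eq:tau}
\tau^2=t^2+o(t),\qquad e^{-\tau^2/2}\le3t/|\tilde S| .
\end{equation}

Let $\bar P_j=2|\tilde S|\bar\Phi(|\ip{a_j}y|)$ if $a_j\neq0$, and $\bar P_j=\infty$ otherwise. Conditioning on the split and on $y_{O^c}$ gives
\begin{equation}\label{eq:bonf}
\sum_{j\in N}\Prob[\bar P_j\le x]\le x\qquad(x>0).
\end{equation}
With probability tending to $1$, all $B$ splits are regular, have $|\hat\sigma/\sigma-1|\le n^{-1/5}$, and have $\bar P_j\ge1/t$ for all $j\in N$. Then $|\ip{a_j}y|=O(t)$. As Student tails dominate normal tails, on this event
\begin{equation}\label{eq:transfer}
P_j^{(b)}\ge\min\big\{1,(1-o(1))\bar P_j^{(b)}\big\}\qquad\text{for all $j\in N$ and all $b$.}
\end{equation}
So far the splits could be fixed or random. We now take them to be uniform.

A split \emph{hits} $j$ if $\bar P_j\le2$, that is, if $|\ip{a_j}y|\ge\tau$. A \emph{signed split} $s$ is a split together with an independent uniform sign $e$. Suppressing $j$, we put
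\[
a=e\,a_j,\qquad m=\tau a,\qquad w_i=m_iy_i-m_i^2/2 .
\]
We say that $s$ \emph{hits} if $\ip my\ge\tau^2$, and that it is a \emph{$\lambda$-hit} if $\ip my\ge\tau^2-\lambda$. Quantities belonging to signed splits $s'$ or $s^1$ carry the same superscript. Let $\pi=\pi_j(y)=\Prob[s\text{ hits}\mid y]$. An unsigned split hits $j$ with conditional probability $2\pi_j$.

For an event $E=(E_j)$ depending on $j$, put $\M[E]=\sum_{j\in N}\Prob[E_j]$. This is the product of counting measure on $N$ and $\Prob$. We call $E$ \emph{negligible} if $\M[E]\to0$. We have $\M[s\text{ hits}]\le1$, even conditionally on $s$, and hence $\M[\pi\ge g]\le1/g$.

\begin{lemm}\label{lem:gauss}
Let $\log t\le\lambda\le t$. Let $s,s'$ be signed splits and $D\subseteq O\cap O'$, with $(s,s',D)$ independent of $y$. Put $\Delta=(m'-m)_D$. The following hold outside a negligible event.
\begin{enumerate}[(a)]
\item If $s$ is a $\lambda$-hit, then $|\ip\Delta{y-m}|\le\lambda\|\Delta\|$ and $\sum_i\Delta_i^2(y_i-m_i)^2\le\lambda^2\|\Delta\|^2$.
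\item If $s$ and $s'$ are $\lambda$-hits, then $\|\Delta\|\le2\lambda$ and
$|\sum_{i\in D}(w'_i-w_i)|+\|(w'-w)_D\|\le8\lambda^2$.
\item If $s$ is a $\lambda$-hit, then $|y_i-m_i|\le\lambda$ whenever $|m_i|\ge1$, and every $w_i$ is within $\lambda^2$ of $0$ or of $y_i^2/2$.
\item If $s$ hits, then $\ip my\le\tau^2+\log t$, and so $\sum_iw_i=t^2/2+o(t)$.
\end{enumerate}
\end{lemm}

\begin{proof}
Condition on $(s,s',D,y_{O^c})$, which fixes $m$. On a $\lambda$-hit, the density of $\calN(0,I_O)$ relative to $\calN(m,I_O)$ is at most $e^{\lambda-\tau^2/2}\le3te^\lambda/|\tilde S|$. At most $|\tilde S|$ variables have $m\neq0$. For (a) and (c) it therefore suffices to bound the probability of failure under $\calN(m,I_O)$ by $O(t^2e^{-\lambda^2/4})$.

Under that law $\xi=(y-m)_O$ is standard normal, and $\Delta$ is independent of $\xi_D$. The first inequality in (a) fails with probability at most $2e^{-\lambda^2/2}$. The second fails with probability at most $\sqrt2e^{-\lambda^2/4}$, since Jensen's inequality gives $\E\exp\{\sum_i\Delta_i^2\xi_i^2/(4\|\Delta\|^2)\}\le\sqrt2$ for fixed $\Delta\neq0$.

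For (c), the event $|m_i\xi_i|>\lambda\max\{1,|m_i|\}$ has probability at most $2m_i^2e^{-\lambda^2/2}$, and $\sum_im_i^2=\tau^2$. If none of these events occurs, use $w_i=y_i^2/2-\xi_i^2/2$ when $|m_i|\ge1$, and $w_i=m_i\xi_i+m_i^2/2$ otherwise.

For (b), apply (a) to both splits in the identity $\|\Delta\|^2=\ip\Delta{y-m}-\ip\Delta{y-m'}$. Then use $w_i'-w_i=\Delta_i(y_i-m_i)-\Delta_i^2/2$ on $D$.

Finally, $\bar\Phi(\tau+u)\le e^{-\tau u}\bar\Phi(\tau)$ for $u\ge0$, so the inequality in (d) fails with $\M$-measure at most $1/t$. The last assertion follows from (\ref{eq:tau}).
\end{proof}

The next lemma recovers a sum from its values on a positive fraction of the subsets, apart from a bounded number of terms.

\begin{lemm}\label{lem:bessel}
Let $V$ be a uniform subset of size $\theta|U|$ of a finite set $U$, with $\theta\ge1/4$. Let $G$ be an event with $\Prob[G]\ge g_0>0$, and put $J=\{i\in U:\Prob[G,\,i\in V]<g_0/8\}$. Then $|J|\le64/g_0^2$. Suppose that $x\in\mathbb R^U$ is fixed and that $|\sum_{i\in V}x_i|+\|x_V\|\le\Lambda$ on an event $G'\subseteq G$ with $\Prob[G\setminus G']\le g_0/16$. Then $|\sum_{i\in U\setminus J}x_i|\le C\Lambda$, where $C$ depends only on $g_0$.
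\end{lemm}

\begin{proof}
For every $u$, the variance of $\sum_{i\in V}u_i$ is at most $\|u\|^2$. Bounding its covariance with the indicator of an event $F$, and maximizing over unit vectors $u$, gives
\begin{equation}\label{eq:bessel}
\sum_{i\in U}\big(\Prob[F,\,i\in V]-\theta\,\Prob[F]\big)^2\le1 .
\end{equation}
With $F=G$ this bounds $|J|$. Put $p_i=\Prob[G',\,i\in V]$. Taking expectations on $G'$ gives $|\sum_ip_ix_i|\le\Lambda$ and $\sum_ip_ix_i^2\le\Lambda^2$. Hence $|\sum_Jp_ix_i|\le|J|^{1/2}\Lambda$. As $p_i\ge g_0/16$ outside $J$, also $\|x_{U\setminus J}\|\le4\Lambda/\sqrt{g_0}$. By (\ref{eq:bessel}) with $F=G'$,
\[
\theta\,\Prob[G']\,\Big|\sum_{U\setminus J}x_i\Big|\le\Big|\sum_{U\setminus J}p_ix_i\Big|+\|x_{U\setminus J}\|\le\big(1+|J|^{1/2}+4/\sqrt{g_0}\big)\Lambda ,
\]
and $\theta\,\Prob[G']\ge g_0/8$.
\end{proof}

\subsection{Rigidity of Repeated Rejections}

Lemma~\ref{lem:gauss}(b) says that two hitting contrasts agree where their test halves overlap. We pass from this local agreement to global structure, in the spirit of direct product testing \citep{ds}, although we use no result from that area.

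\begin{lemm}\label{lem:rigid}
Fix $g,\eta>0$ and let $s^1,s'$ be independent signed splits. Then the event
\[
\big\{\pi\ge g,\ \ s^1\text{ and }s'\text{ hit},\ \ \eta\le\|a^1_{O'}\|^2\le1-\eta\big\}
\]
is negligible.
\end{lemm}

\begin{proof}
Suppose that its measure is at least $c>0$ along a subsequence. Put $\lambda=\log t$ and $g_0=cg/16$.

\emph{Step 1: a set to resample.} Form $K\subseteq O^1$ by keeping each element independently with probability $1/2$. Let $s$ be a conditionally independent copy of $s^1$ given $K$, independent of $(y,s')$. Thus $O\supseteq K$, and given $K$, the set $O\setminus K$ is a uniform subset of $K^c$ of size $n/2-|K|$. Put
\[
\pi_K=\Prob[s\text{ hits}\mid K,y]=\Prob[s^1\text{ hits}\mid K,y].
\]
Let $\mathcal E(y)$ be the event that $s^1$ and $s'$ hit and
\[
\|a^1_{K\cap O'}\|^2\ge\eta/2,\qquad\|a^1_{K\setminus O'}\|^2\ge\eta/2,\qquad\pi_K\ge g_0,\qquad|K|\le n/3 .
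\]
On the event in the lemma, the first two inequalities hold with conditional probability at least $1/4$, by symmetry and independence. Conditioning on $(K,y)$ gives
\[
\M[s^1\text{ hits},\ \pi\ge g,\ \pi_K<g_0]\le g_0\,\M[\pi\ge g]\le c/16 .
\]
Also $\M[s^1\text{ hits},\ |K|>n/3]\le\Prob[|K|>n/3]\to0$. So $\M[\mathcal E(y)]\ge c/8$ eventually.

\emph{Step 2: a second data set.} Let $\M_1$ be the restriction of $\M$ to $\{s^1\text{ hits}\}$. Its total mass is at most $1$. Under $\M_1$, given $(j,s^1,K,s',y_{K^c})$, the vector $y_K$ is standard normal conditioned on the halfspace $\ip{a^1}y\ge\tau^1$. Let $\tilde y$ agree with $y$ outside $K$, and draw $\tilde y_K$ independently from this conditional law. Exchanging $y$ and $\tilde y$ preserves $\M_1$, so Lemma~\ref{lem:gauss} applies at both points. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:both}
\M_1[\mathcal E(y)\cap\mathcal E(\tilde y)]\ge c^2/64 .
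\end{equation}
We work on this event and discard sets of $\M_1$-measure $o(1)$. Since $K\subseteq O^1\cap O$, the vectors $m^1$ and $m$ are the same at $y$ and at $\tilde y$, as are their thresholds. The vector $m'$ may change.

\emph{Step 3: if $s$ hits at $y$, it nearly hits at $\tilde y$.} Suppose that $s$ hits at $y$. Lemma~\ref{lem:gauss}(b) at $y$ gives $\|(m-m^1)_K\|\le2\lambda$. Part (a) for the hit $s^1$, applied at both points with $D=K$, then gives $|\ip{m-m^1}{\tilde y-y}|\le4\lambda^2$. Part (d) gives $|\ip{m^1}{\tilde y-y}|\le\lambda$. Hence $s$ is a $\lambda^3$-hit at $\tilde y$.

\emph{Step 4: the change of $s'$ outside $K$.} For $i\notin K$ put $x_i=w'_i(y)-w'_i(\tilde y)$, which vanishes unless $i\in O'$. Note that $w_i(y)=w_i(\tilde y)$ for $i\notin K$. If $s$ hits at $y$, apply Lemma~\ref{lem:gauss}(b) to $s$ and $s'$ at both points, with parameter $\lambda^3$ and $D=(O\cap O')\setminus K$. Subtracting gives
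\begin{equation}\label{eq:local}
\Big|\sum_{i\in O\setminus K}x_i\Big|+\|x_{O\setminus K}\|\le16\lambda^6 .
\end{equation}
Now condition on everything except $s$, which fixes $x$. By Markov's inequality, outside a set of measure $o(1)$, the conditional probability that $s$ hits at $y$ while (\ref{eq:local}) fails is at most $g_0/16$. Apply Lemma~\ref{lem:bessel} with $U=K^c$, $V=O\setminus K$ and $G=\{s\text{ hits at }y\}$. Here $\theta\ge1/4$ because $|K|\le n/3$. We obtain a set $J$ of bounded size, \emph{determined by $(j,K,y)$}, such that the $x_i$ outside $J$ sum to $O(\lambda^6)$. For $i\in J$, Lemma~\ref{lem:gauss}(c) puts $x_i$ within $2\lambda^2$ of $0$ or $\pm y_i^2/2$. So $\sum_{i\notin K}x_i$ is within $O(\lambda^6)$ of the set
\[
\mathcal L=\Big\{\sum_{i\in J}u_iy_i^2/2:\ u_i\in\{-1,0,1\}\Big\},
\]
which has bounded cardinality and does not depend on $\tilde y_K$.

\emph{Step 5: the contradiction.} By Lemma~\ref{lem:gauss}(d), $\sum_iw'_i(y)-\sum_iw'_i(\tilde y)=o(t)$. By part (b) for $s^1$ and $s'$ at both points, with $D=K\cap O'$, the indices in $K$ contribute $\ip{m^1}{y-\tilde y}_{K\cap O'}+O(\lambda^2)$ to this difference. Divide by $\tau^1\sim t$ and use Step 4. It follows that $\ip{a^1}{\tilde y}_{K\cap O'}$ is within $o(1)$ of the set $\ip{a^1}y_{K\cap O'}+\mathcal L/\tau^1$.

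Given $(j,s^1,K,s',y)$, this set is fixed. The component of $\tilde y_K$ orthogonal to $a^1_K$ is standard normal and independent of the component along $a^1_K$. Thus $\ip{a^1}{\tilde y}_{K\cap O'}$ has an independent normal summand of variance
\[
\frac{\|a^1_{K\cap O'}\|^2\,\|a^1_{K\setminus O'}\|^2}{\|a^1_K\|^2}\ge\frac\eta4 .
\]
Its conditional density is bounded, so it lies within $o(1)$ of boundedly many given points with probability $o(1)$. This contradicts (\ref{eq:both}).
\end{proof}

The \emph{pivot} of a split for variable $j$ is the smallest index $i$ that maximizes $|a_i|$. It is defined when $a\neq0$, lies in $O$, and depends neither on the sign nor on $y_O$.

\begin{lemm}\label{lem:pivots}
Fix $g\in(0,1)$ and $d$ with $(d+1)2^{-d}\le g/2$. Put $\kappa=\sqrt{g/32}$. For independent signed splits $s^1,\dots,s^d$, the events
\[
\{\pi\ge g,\ s^1\text{ hits},\ \|a^1\|_\infty<\kappa\},\qquad
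\{\pi\ge g,\ s^1,\dots,s^d\text{ hit with distinct pivots}\}
\]
are negligible.
\end{lemm}

\begin{proof}
Let $s'$ be a further independent signed split. Call it \emph{compatible} with $s^1$ if $\|a^1_{O'}\|<\kappa/10$ or $\|a^1-a'\|\le\kappa/4$. Suppose that $\pi\ge g$, that both splits hit, and that the first alternative fails. Outside a negligible event, Lemma~\ref{lem:rigid} gives $\|a^1_{O'}\|^2>1-\kappa^2/100$, and Lemma~\ref{lem:gauss}(b) with (\ref{eq:tau}) gives $\|(a^1-a')_{O^1\cap O'}\|=o(1)$. Then $\ip{a^1}{a'}\ge1-\kappa^2/100-o(1)$, and the second alternative holds.

By Markov's inequality, the following therefore holds on $\{\pi\ge g\}$ outside a negligible event. For each $s^q$ that hits, the probability over $s'$ of an incompatible hit is at most $g/(4d)$. So with probability at least $3g/4$, the split $s'$ hits and is compatible with every hitting $s^q$. Call such an $s'$ \emph{good}.

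If $s^1$ hits and $s'$ is good, then $\|a^1_{O'}\|^2$ differs by at least $1/4$ from its mean $1/2$. Its variance is at most $\sum_i(a^1_i)^4\le\|a^1\|_\infty^2$. Chebyshev's inequality gives $3g/4\le16\|a^1\|_\infty^2$, which proves the first claim.

Now suppose that all $s^q$ hit, with distinct pivots $i_q$ and $|a^q_{i_q}|\ge\kappa$. If $s'$ is good and $i_q\in O'$, then $\|a'-a^q\|\le\kappa/4$. Let $s',s''$ be good, with $i_q\in O'\cap O''$ and $i_r\in O'$. Passing through $a^q$ and $a'$ gives $\|a''-a^r\|\le3\kappa/4$. Hence $a''_{i_r}\neq0$ and $i_r\in O''$. The sets $O'\cap\{i_1,\dots,i_d\}$ arising from good splits are thus pairwise equal or disjoint, and there are at most $d+1$ of them. Each has probability $2^{-d}+o(1)$. So $3g/4\le(d+1)2^{-d}+o(1)$, which is false for large $n$.
\end{proof}

\subsection{Upper Bounds}

The following truncation bound is known. It is a form of the inequality of \citet{sw} for sums in weak $L^1$; compare the harmonic-mean bound of \citet{vw}.

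\begin{lemm}\label{lem:weak}
Let $(Z_\nu)$ be finitely many nonnegative random variables with $\sum_\nu\Prob[Z_\nu\ge x]\le1/x$ for all $x>0$. For $d\ge3$ and $\alpha>0$, the probability that some set of at most $d$ of them has sum at least $1/\alpha$ is at most $h(d)\alpha$.
\end{lemm}

\begin{proof}
Put $\eta=1/\log d$. On the event in question, $\sum_\nu(\min\{\alpha Z_\nu,1\}-\eta/d)_+\ge1-\eta$. The expectation of this sum is at most $\int_{\eta/d}^1\alpha x^{-1}dx=\alpha\log(d/\eta)$.
\end{proof}

For $j\in N$ put
\[
A_j=\frac1B\sum_{b:\ \text{split $b$ hits $j$}}\frac1{\bar P_j^{(b)}}.
\]

\begin{lemm}\label{lem:main}
Let $g$ and $d\ge3$ be as in Lemma~\ref{lem:pivots}. For a fixed number $B$ of independent uniform splits and any $\alpha>0$,
\[
\limsup_{n\to\infty}\ \Prob\big[\pi_j\ge g\text{ and }A_j\ge1/\alpha\text{ for some }j\in N\big]\le h(d)\alpha .
\]
\end{lemm}

\begin{proof}
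Fix $j\in N$, an observation $i$ and a sign $u$. Consider the event that split $b$ has pivot $i$ for $j$ and that $u\,\mathrm{sign}(a_{j,i})\ip{a_j}y\ge\tau$. Let $c^{(b)}_{jiu}$ be its conditional probability given the splits and all coordinates of $y$ other than $y_i$. Whether the pivot is $i$ is determined by these variables. If it is, the event has the form $\{uy_i\ge z\}$, with $z$ determined by them too, and $c^{(b)}_{jiu}=\bar\Phi(z)$. As $(i,u)$ varies, these events partition the event that split $b$ hits $j$. Hence $\sum_{j,i,u}\E c^{(b)}_{jiu}\le2$. Define
\[
Z_{jiu}=\frac{B^{-1}\sum_bc^{(b)}_{jiu}}{2\,\bar\Phi(uy_i)} .
\]
The variable $\bar\Phi(uy_i)$ is uniform and independent of the numerator, so $\sum_{j,i,u}\Prob[Z_{jiu}\ge x]\le1/x$.

Apply Lemmas~\ref{lem:gauss} and~\ref{lem:pivots}, with a union bound over the finitely many choices of splits and signs. With probability tending to $1$, the following holds for all $j\in N$ with $\pi_j\ge g$. The splits that hit $j$ have fewer than $d$ distinct pivots. Each of them, with its pivot $i$ and the corresponding sign $u$, satisfies
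\[
|a_{j,i}|\ge\kappa,\qquad uy_i=\tau|a_{j,i}|+O(\log t),\qquad
0\le\delta:=|\ip{a_j}y|-\tau\le\frac{\log t}\tau .
\]
In particular $u=\mathrm{sign}(y_i)$, so fewer than $d$ pairs $(i,u)$ occur. Since $uy_i=z+\delta/|a_{j,i}|$, we have $z=\tau|a_{j,i}|+O(\log t)\to\infty$ and $z\delta/|a_{j,i}|=\tau\delta+o(1)$. Two applications of Mills' ratio give
\[
\frac1{\bar P^{(b)}_j}=\frac{\bar\Phi(\tau)}{2\bar\Phi(\tau+\delta)}=(1+o(1))\frac{e^{\tau\delta}}2=(1+o(1))\frac{c^{(b)}_{jiu}}{2\bar\Phi(uy_i)} .
\]
So $A_j$ is at most $1+o(1)$ times a sum of fewer than $d$ of the variables $Z_{jiu}$. Lemma~\ref{lem:weak} gives the result.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{theo:rand}]
Put $g=\gm^2/4$ and let $\alpha<\alpha'<1$. On the event (\ref{eq:transfer}) and for large $n$, $R_j\le\alpha$ implies that, for some $r>\gm B$, at least $r$ splits have $\bar P^{(b)}_j\le\alpha'r/B$. All of these hit $j$. We bound the probability that this happens for some $j\in N$ in three cases.

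If $r=1$, the probability is at most $\alpha'$, by (\ref{eq:bonf}) and a union bound over the splits.

If $r\ge2$ and $\pi_j<g$, count the triples $(j,b,b')$ with $b\neq b'$ such that $\pi_j<g$, $\bar P_j^{(b)}\le\alpha'$ and split $b'$ hits $j$. There are at least $r(r-1)\ge\gm^2B^2/2$ of them. The splits are independent given $y$, so by (\ref{eq:bonf}) their expected number is at most $2gB^2\alpha'$. This case has probability at most $4g\alpha'/\gm^2=\alpha'$.

If $\pi_j\ge g$, note that $A_j\ge1/\alpha'$. By Lemma~\ref{lem:main} the probability is at most $h(d)\alpha'+o(1)$.

Letting $\alpha'\downarrow\alpha$ proves (\ref{eq:explicit}). We can take $d=O(\log(1/\gm))$, and $h(d)=\log d+\log\log d+O(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:simes}]
The harmonic mean never exceeds the Simes statistic. It suffices to prove the lower bounds for the Simes statistic and the upper bounds for $H_j$.

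For the lower bounds use Proposition~\ref{prop:example} and (\ref{eq:gain}), with $\gm$ arbitrarily small. For fixed splits take $d=B$ and let $\rho\to1$. For random splits take $d=\lfloor\frac12\log_2B\rfloor$ and $\rho=1-B^{-1/6}$.

For the upper bounds let $\alpha'>\alpha/(1-\alpha)$. The p-values equal to $1$ contribute at most $1$ to $1/H_j$. On the event (\ref{eq:transfer}) and for large $n$, $H_j\le\alpha$ therefore implies $A_j\ge1/\alpha'$.

For fixed splits, apply Lemma~\ref{lem:weak} with $d=B$ to the variables $1/(B\bar P_j^{(b)})$. This bounds the probability by $h(B)\alpha'$.

For random splits put $g=1/(2B^2)$. If only one split hits $j$, it has $\bar P^{(b)}_j\le\alpha'/B$, and this case has probability at most $\alpha'$. If several splits hit $j$, one of them has $\bar P^{(b)}_j\le\alpha'$. When $\pi_j<g$, the count of triples in the preceding proof bounds the probability by $2gB^2\alpha'=\alpha'$. When $\pi_j\ge g$, Lemma~\ref{lem:main} applies with $d=O(\log B)$.

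The limiting error probability is thus at most $C_0\alpha/(1-\alpha)$, with $C_0=h(B)$ for fixed splits and $C_0=h(d)+2$ for random splits. For $\alpha\le1/(C_0+1)$ this is at most $(C_0+1)\alpha$, and for larger $\alpha$ that bound is trivial.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Buhler(2002)]{buhler}
Buhler, J.~P. (2002). Hat tricks. \emph{Mathematical Intelligencer} 24(4), 44--49.

\bibitem[Dai et~al.(2021)]{dsp}
Dai, B., X.~Shen, and W.~Pan (2021). Significance tests of feature relevance for a black-box learner. arXiv:2103.04985.

\bibitem[Dinur and Steurer(2014)]{ds}
Dinur, I. and D.~Steurer (2014). Direct product testing. In \emph{IEEE Conference on Computational Complexity}, 188--196.

\bibitem[Gasparin et~al.(2025)]{gwr}
Gasparin, M., R.~Wang, and A.~Ramdas (2025). Combining exchangeable p-values. \emph{Proceedings of the National Academy of Sciences} 122.

\bibitem[Guo and Shah(2023)]{gs}
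Guo, F.~R. and R.~D. Shah (2023). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. arXiv:2301.02739.

\bibitem[Hommel(1983)]{hommel}
Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. \emph{Biometrical Journal} 25, 423--430.

\bibitem[Mattner(2010)]{mattner}
Mattner, L. (2010). Combining individually valid and conditionally i.i.d.\ P-variables. arXiv:1008.5143.

\bibitem[Meinshausen et~al.(2009)]{mmb}
Meinshausen, N., L.~Meier, and P.~B\"uhlmann (2009). P-values for high-dimensional regression. \emph{Journal of the American Statistical Association} 104, 1671--1681. arXiv:0811.2177.

\bibitem[R\"uger(1978)]{rueger}
R\"uger, B. (1978). Das maximale Signifikanzniveau des Tests ``Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung f\"uhren''. \emph{Metrika} 25, 171--178.

\bibitem[Schultheiss et~al.(2021)]{srb}
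Schultheiss, C., C.~Renaux, and P.~B\"uhlmann (2021). Multicarving for high-dimensional post-selection inference. \emph{Electronic Journal of Statistics} 15, 1695--1742.

\bibitem[Simes(1986)]{simes}
Simes, R.~J. (1986). An improved Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 73, 751--754.

\bibitem[Stein and Weiss(1969)]{sw}
Stein, E.~M. and N.~J. Weiss (1969). On the convergence of Poisson integrals. \emph{Transactions of the American Mathematical Society} 140, 35--54.

\bibitem[Vovk and Wang(2020)]{vw}
Vovk, V. and R.~Wang (2020). Combining p-values via averaging. \emph{Biometrika} 107, 791--808.

\bibitem[Vovk et~al.(2022)]{vww}
Vovk, V., B.~Wang, and R.~Wang (2022). Admissible ways of merging p-values under arbitrary dependence. \emph{Annals of Statistics} 50, 351--375.

\bibitem[Wasserman and Roeder(2009)]{wr}
Wasserman, L. and K.~Roeder (2009). High-dimensional variable selection. \emph{Annals of Statistics} 37, 2178--2201.

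\bibitem[Wilson(2019)]{wilson}
Wilson, D.~J. (2019). The harmonic mean p-value for combining dependent tests. \emph{Proceedings of the National Academy of Sciences} 116, 1195--1200.

\end{thebibliography}
\end{document}
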